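# A Two-Thirds Lower Bound on the Worst-Load Variance of Infinitesimal Perturbation Analysis for Tandem Queues with Bounded Increasing Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of single-run optimization is governed by the variance of the infinitesimal perturbation analysis (IPA) estimator. We prove that this variance must grow with the size of the system for $K$ single-server queues in tandem with Poisson arrivals and unlimited buffers. Suppose that the service distributions have uniformly bounded means and uniformly bounded, nondecreasing hazard rates. Then the derivative estimator for the first station has asymptotic variance at least $cK^{2/3}$ at some arrival rate in a fixed compact subset of the stability region. At every stable arrival rate, the bound for station $i$ is $c(K-i+1)^{1/2}$. Exponent $1/3$ holds for a wider class that includes phase-type and lognormal distributions. The main tool for the first two bounds is a comparison theorem: under the hazard rate condition, departures are no more variable than a Poisson process on any time scale, however long the line.

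**Key Words.** Stochastic optimization, perturbation analysis, tandem queues, departure processes, last-passage percolation.

## 1. Introduction

The attraction of IPA is that one sample path yields derivatives with respect to all the parameters of a discrete-event system. Fu (Ref. 1) used it to prove convergence of a Robbins–Monro algorithm for

$$\min_\theta J(\theta)=\bar T(\theta)+V(\theta),$$

where $\bar T$ is the mean system time of a GI/G/1 queue and $V$ is a known cost. He observed that the method extends in principle to any regenerative system with a strongly consistent IPA estimator. Later work treated fixed observation lengths (Refs. 2, 3) and obtained convergence rates in the number of observations (Refs. 4, 5). Those results concern a fixed system. Whether the method remains efficient in a large network depends on how the variance of the estimator scales.

We study this question for queues in tandem, where strong consistency is known (Ref. 6). The IPA derivative of a customer is a sum of service times along a critical path. Critical paths of different customers merge, and customers whose paths have merged report the same derivative. We show that the asymptotic variance is at least a constant times the mean number $\chi$ of customers who share a path in this way.

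For service times with bounded nondecreasing hazard rates, such as Erlang times, we then identify the exponent of $\chi$ at the first station. Over a suitable fixed interval of loads, its average is at most $CK^{2/3}$ and its supremum is at least $cK^{2/3}$. Thus the worst-load variance grows at least like $K^{2/3}$, although the derivative being estimated stays bounded. Smaller exponents are proved at every load and every station.

Critical paths are the geodesics of last-passage percolation (Ref. 7). For exponential service times, the exponent $2/3$ for their wandering and merging is known (Refs. 8–10). Those proofs rely on Burke's theorem or exact formulas, which are unavailable even for Erlang service. For general weights, Dembin, Elboim, and Peled (Ref. 11) obtained a merging exponent of at least $1/8$ in first-passage percolation, under a condition on the limit shape. Here, Theorem 3.1 takes the place of Burke's theorem.

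Several ideas are borrowed. Bounding fluctuations and exit points in terms of each other follows Ref. 8. Comparing increments at two nearby loads follows Ref. 12. Correlation inequalities are used to force merging in Ref. 11, and the variance bound in Theorem 4.1 is of the Newman–Piza type (Ref. 13). Section 3 was suggested by the relation between covariance and coalescence for the directed landscape in Ref. 14.

## 2. IPA for Queues in Tandem

Customers $n\in\mathbb Z$ arrive at times $A_n$, with $A_0=0$ and independent exponential gaps of mean $u=1/\lambda$. They visit first-come, first-served stations $1,\dots,K$, which have unlimited buffers. The service times $X(n,k)$ are independent of each other and of the arrivals. At station $k$, they have density $f_k$ and mean at most $b<u$. We use two conditions:

**(A1)** For a constant $L$, each function $e^{Lx}f_k(x)$ is nondecreasing.

**(A2)** Each hazard rate $h_k$ is nondecreasing.

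Condition (A1) is assumed throughout. It is equivalent to a representation

$$X(n,k)=\xi(n,k)/L+X^\circ(n,k), \tag{1}$$

where $\xi$ is standard exponential and $X^\circ\ge0$ is independent of it. Every phase-type or lognormal density satisfies (A1) for some $L$. Together, (A1) and (A2) say that $h_k$ is nondecreasing and at most $L$. Examples are gamma distributions of shape at least one, sums of independent exponentials, and their translates.

Put $D(n,0)=A_n$ and $X(n,0)=A_n-A_{n-1}$. Since $\lambda<L$, representation (1) also applies to $k=0$. The steady-state departure times satisfy

$$D(n,k)=X(n,k)+\max\{D(n-1,k),D(n,k-1)\}. \tag{2}$$

Write $D_n=D(n,K)$. Then $E(D_n-D_0)=nu$, and

$$D_n=\max_{j\le n}\{A_j+H(j,n)\}, \tag{3}$$

where $H(j,n)$ is the largest sum of service times along a lattice path with nondecreasing coordinates from $(j,1)$ to $(n,K)$.

The maximizing path $\gamma_n$, called the critical path, is unique w.p.1. It is traced backward by following the larger term in (2), so two critical paths that meet coincide upstream of the meeting point. Let $Z_i(n)$ be the customer index at which $\gamma_n$ enters station $i$, and put $Z_{K+1}(n)=n$. Each $Z_i$ is nondecreasing in $n$.

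Multiply the service times at station $i$ by $\theta$. The IPA derivative of the system time of customer $n$ at $\theta=1$ is

$$G_i(n)=\sum_{j=Z_i(n)}^{Z_{i+1}(n)}X(j,i)=D(Z_{i+1}(n),i)-D(Z_i(n),i-1). \tag{4}$$

Allowing infinite values, define

$$\sigma_i^2=\liminf_{\nu\to\infty}\frac1\nu\operatorname{Var}\sum_{n=1}^{\nu}G_i(n),\qquad \chi_i=\sum_{n\in\mathbb Z}P\{Z_i(n)=Z_i(0)\}.$$

We have $\chi_i\ge1$. Monotonicity gives $P\{Z_i(n)=Z_i(0)\}\le\chi_i/n$ for $n\ge1$.

**Lemma 2.1.** There is an absolute constant $c>0$ such that $\sigma_i^2\ge c\chi_i/L^2$.

**Proof.** Let $M_j$ count the customers $1\le n\le\nu$ with $Z_i(n)=j$, and put $v=(j,i-1)$. With the other input variables fixed, $M_j$ is nondecreasing in $\xi(v)$. Indeed, when $\xi(v)$ is raised, no path in (3) gains more than one that enters station $i$ at $j$.

The time $D(v)$ competes in (2) with $D(j-1,i)$ and, if $i\ge2$, with $D(j+1,i-2)$. Measured from $A_{j-1}$, neither competitor depends on $\xi(v)$. Set $\varepsilon=1/(6L)$. Call $j$ good if $\xi(v)/L>\varepsilon$ and $D(v)$ does not exceed a competitor by an amount in $(0,\varepsilon]$.

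The excluded values of $\xi(v)/L$ lie in three intervals of length $\varepsilon$. Given that this variable exceeds any fixed level, it falls in such an interval with probability at most $L\varepsilon$. Since $M_j^2$ is nondecreasing in it,

$$E[M_j^2;\,j\text{ good}]\ge\tfrac12EM_j^2 .$$

Take a finite set $\mathcal J$ of indices of equal parity, and measure time from an earlier arrival. Condition on all $X^\circ$, on the outcome of every comparison in (2), and on all times $D(\cdot,\cdot)$ except $D(j,i-1)$, $j\in\mathcal J$.

The change of variables (2) has unit Jacobian. No factor of the resulting density, and no comparison, involves two of the free times. They are therefore conditionally independent. Each has density proportional to $e^{\kappa t}$ on an interval, with $|\kappa|\le L$. If $j$ is good, that interval has length at least $\varepsilon$. The density is then at most $L+1/\varepsilon=7L$, so the conditional variance is at least $c/L^2$.

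By (4), $\sum_nG_i(n)$ is conditionally a constant minus $\sum_{j\in\mathcal J}M_jD(j,i-1)$. Letting $\mathcal J$ exhaust the better parity class gives

$$\operatorname{Var}\sum_{n=1}^{\nu}G_i(n)\ge\frac c{L^2}\sum_jEM_j^2=\frac c{L^2}\sum_{n,n'=1}^{\nu}P\{Z_i(n)=Z_i(n')\}.$$

Divide by $\nu$ and let $\nu\to\infty$. $\square$

We next relate merging to fluctuations. Let $\mathcal F_i$ be generated by the arrivals and the service times at stations before $i$. Let $\mu_n$ be the smallest conditional median of $D_n$ given $\mathcal F_i$, and put $Q_n=D_n-\mu_n$.

We use the van den Berg–Kesten inequality (Ref. 15). For independent variables, the probability that two increasing events are certified by disjoint finite sets of coordinates is at most the product of their probabilities.

**Lemma 2.2.** For $\mathcal F_i$-measurable $s,s'$,

$$\operatorname{Cov}(1\{D_0>s\},1\{D_n>s'\}\mid\mathcal F_i)\le P\{Z_i(0)=Z_i(n)\mid\mathcal F_i\}. \tag{5}$$

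For $n\ge1$ and $t>0$,

$$P\{|Q_0|>t\}\le4\chi_i/n+8P\{|D_n-D_0-nu|>t/2\}. \tag{6}$$

**Proof.** If $Z_i(0)\ne Z_i(n)$, the critical paths are disjoint at stations $i,\dots,K$. When both events in (5) occur, these paths certify them disjointly. This proves (5).

Let $p$ be the right side of (5). Let $\alpha$ and $e$ be the conditional probabilities of $Q_0>t$ and of $|D_n-D_0-nu|>t/2$. Take $s=\mu_0+t$ and $s'=\mu_0+t/2+nu$. Then (5) gives $\alpha-e-\alpha(\frac12+e)\le p$, so $\alpha\le2p+4e$. Complementary events have the same covariance, and the same argument bounds the lower tail. Take expectations. $\square$

## 3. The Departure Process

Assume (A2) throughout this section. We first add a small constant $\ell>0$ to every service time, with $b+\ell<u$, and remove it at the end. Thus each $h_k$, taken right-continuous, vanishes on $(-\infty,\ell)$.

We construct the line so that its randomness is indexed by time. Give station $k$ an independent Poisson process of intervals $[x,x+z]$ with intensity $dx\,dh_k(z)$, called its clock. Define

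$$\varphi_k(t)=\min\{y:[x,y]\text{ belongs to clock }k,\ x\ge t\}.$$

This function is nondecreasing and left-continuous, and

$$P\{\varphi_k(t)-t>z\}=\exp\Big(-\int_0^zh_k\Big).$$

Start the line empty, with Poisson arrivals $0<A_1<A_2<\cdots$, and set

$$D(n,k)=\varphi_k\big(\max\{D(n-1,k),D(n,k-1)\}\big),\qquad D(0,k)=-\infty. \tag{7}$$

Reveal each clock in order of right endpoints. When a service begins, all intervals available to it are still unrevealed. Hence (7) has the law of the original line. Adding an interval to a clock can only decrease the departure times.

We use Mecke's formula (Ref. 16). For a Poisson process $\pi$ of intensity $\rho$ and a nonnegative function $F$,

$$E\sum_{p\in\pi}F(p,\pi\setminus\{p\})=\int EF(p,\pi)\,\rho(dp).$$

Deleting a point gives upper bounds on probabilities. Inserting a point gives lower bounds, provided that it can be identified in the resulting configuration.

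Let $N(s)$ count departures from station $K$ by time $s$. Put $\mathcal E=\{N(s)\ge n\}$ and $\mathcal E'=\{N(t)\ge n'\}$. Let $\mathcal E_\varepsilon$ be the event $\mathcal E$ for the line whose arrivals all occur $\varepsilon$ earlier, with the same clocks.

**Lemma 3.1.** For $n\ge1$ and $0<\varepsilon<\ell$,

$$P(\mathcal E'\cap\mathcal E_\varepsilon\setminus\mathcal E)\le(1+L\varepsilon)^{nK}P(\mathcal E',\ s<D_n\le s+\varepsilon).$$

**Proof.** Order the $nK$ services $(j,k)$, $j\le n$, first by $k$ and then by $j$. In system $r$, assign to the arrivals and the first $r$ services their original times minus $\varepsilon$, and compute the remaining times from (7). Let $w_r$ be the probability that $\mathcal E'\setminus\mathcal E$ occurs in the original line while customer $n$ leaves system $r$ by time $s$. It suffices to prove $w_{r-1}\le(1+L\varepsilon)w_r$.

Let $v=(j,k)$ be service number $r$, with original starting time $S$ and completion time $D=\varphi_k(S)$. In system $r-1$, prescribe an arbitrary completion time $z$ for $v$ and compute the later services. Customer $n$ then leaves by $s$ exactly when $z\le B$, for some $B\in[-\infty,s]$. Systems $r-1$ and $r$ correspond to $z=\varphi_k(S-\varepsilon)$ and $z=D-\varepsilon$.

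Since $\mathcal E$ implies $D\le B$, we have $w_{r-1}=w+P_1$ and $w_r=w+P_2$, where $w\ge0$ and

$$P_1=P(\mathcal E',\ \varphi_k(S-\varepsilon)\le B<D),\qquad P_2=P(\mathcal E',\ B<D\le B+\varepsilon).$$

Inserting or deleting an interval $[x,y]$ of clock $k$ with $y>S$ changes neither $S$ nor the original times of the first $r-1$ services. If also $x<B$, it does not change $B$. The reason is that, for $z>x$, later customers cannot use this interval. Put

$$I=\int_0^\varepsilon h_k(B-S+z)\,dz\le L\varepsilon .$$

On the event defining $P_1$, the clock contains an interval with $S-\varepsilon\le x<S$ and $y\le B$. Its length exceeds $\varepsilon$, so $y>S$. It ends too late to have served a customer before $j$ in the original line, and starts too early for the others. Deleting it therefore preserves $\mathcal E',S,D$, and $B$. Such intervals have total intensity $I$, so

$$P_1\le E[I;\ \mathcal E',\ B<D].$$

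Conversely, on $\mathcal E'\cap\{D>B+\varepsilon\}$, insert an interval with $x\ge S$ and $B<y\le B+\varepsilon$. These intervals also have total intensity $I$. Since $x\le y-\ell<B$, the values $S$ and $B$ are preserved. The event $\mathcal E'$ is preserved by monotonicity. The inserted interval is identifiable as the one now used by $v$. Hence

$$P_2\ge E[I;\ \mathcal E',\ D>B+\varepsilon].$$

It follows that $P_1\le P_2+L\varepsilon P_2$. $\square$

We now evaluate the effect of advancing the arrivals. Nondecreasing maps commute with maxima, so (7) gives

$$D_n=\max_{1\le j\le n}\Phi_{n-j}(A_j).$$

Here $\Phi_r(a)$ is the last departure time of $r+1$ customers who arrive together at time $a$ to an empty line. Consequently, there are deadlines $\beta_r(s)$, determined by the clocks, such that

$$N(s)\ge n\iff A_j\le\beta_{n-j}(s)\quad\text{for all }j\le n. \tag{8}$$

For $n=N(s)+1$, call an index *late* if it violates (8). Let $j_s$ be the first late index, and let $e_s$ be its deadline. Since customer $n-1$ has left,

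$$A_{j-1}\le\beta_{n-j}(s),\qquad2\le j\le n.$$

Thus, after one arrival is inserted, every index following the new arrival meets its deadline for this $n$. Three facts follow.

- An insertion at $x>0$ raises $N(s)$ by one if $x\le e_s$, and otherwise leaves it unchanged.
- After an insertion in $(e_s,A_{j_s})$, the new arrival is the only late one.
- The index $Z_1(n)$ is always late, because the critical path ends after $s$.

**Lemma 3.2.**

(i) For $t>0$, an integer $r$, and almost every $s>0$,

$$\frac{\partial}{\partial s}E\big[\min\{N(s),N(t)+r\}^+\big]\ge\lambda P\big\{e_s>0,\ N(s)-N(t)<r+1\{e_s<e_t\}\big\}.$$

(ii) For $s<t$, let $p=P\{Z_1(N(s)+1)=Z_1(N(t)+1)\}$. Then

$$P\{e_s>0,\ e_t\le e_s\}\le3\sqrt p .$$

(iii) As $s\to\infty$, $P\{e_s>0\}\to1$.

**Proof.** (i) On $\{N(s)=n-1,\ e_s>0\}$, insert an arrival in $(e_s,\min\{A_{j_s},e_s+\varepsilon\})$. The result belongs to $\mathcal E_\varepsilon\setminus\mathcal E$, and the inserted point is identifiable as the only late one. Mecke's formula and Fatou's lemma give

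$$\liminf_{\varepsilon\downarrow0}\frac{P(\mathcal E'\cap\mathcal E_\varepsilon\setminus\mathcal E)}{\varepsilon}\ge\lambda P\big\{N(s)=n-1,\ e_s>0,\ N(t)+1\{e_s<e_t\}\ge n'\big\}.$$

Apply Lemma 3.1 with $n'=n-r$, and then sum over $n\ge1$.

(ii) On the event in question, insert an arrival in $(e_s,A_{j_s})$. Neither $N(s)$ nor $N(t)$ changes. The critical path of customer $N(s)+1$ now starts at the inserted arrival, which identifies it. The path of customer $N(t)+1$ starts no later, since no subsequent index is late for $t$. Monotonicity of $Z_1$ forces equality. Therefore

$$p\ge\lambda E[A_{j_s}-e_s;\ e_s>0,\ e_t\le e_s].$$

We also have $P\{e_s>0,\ A_{j_s}-e_s\le y\}\le2\lambda y$. To see this, delete arrival $j_s$. By (8), $N(s)$ falls by at most one, so the remaining configuration leaves two possibilities for the original $n$. For that $n$, the first violated deadline is still $e_s$. The deleted point thus lies in one of two intervals of length $y$ determined by the remaining configuration.

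The probability in (ii) is therefore at most $2\lambda y+p/(\lambda y)$ for every $y>0$. Optimize over $y$.

(iii) If $e_s\le0$, index 1 is late, so $\Phi_{N(s)}(A_1)>s$. However, $\limsup N(s)/s\le\lambda$, while $\Phi_r(A_1)/r$ tends to the largest mean service time, which is less than $1/\lambda$. $\square$

These lemmas give the following result for the original steady-state line.

**Theorem 3.1.** Assume (A1) and (A2), and let $q\ge1$ be an integer.

(i) $E\psi(D_q-D_0)\le E\psi(A_q-A_0)$ for every convex $\psi$.

(ii) There is an absolute constant $C_0$ such that, if $q\ge C_0\chi_1$, then

$$E|D_q-D_0-qu|\ge u\sqrt q/6 .$$

**Proof.** Keep $\ell>0$ for now. Let $N_x$ count departures in $(0,x]$ in the time-stationary line, and put $\psi_q(x)=E(N_x-q)^+$. The variable $(N_x-q)^+$ counts customers $n$ for whom both $n$ and $n+q$ depart in that interval. Campbell's formula therefore gives

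$$\psi_q(x)=\lambda E\big(x-(D_q-D_0)\big)^+. \tag{9}$$

A line started empty agrees with the stationary line once the latter empties. We may thus integrate Lemma 3.2(i) over a bounded range of $s-t$ and let $t\to\infty$.

First take $s=t+x$ and $r=q$. Since $E\min\{N_x,q\}=\lambda x-\psi_q(x)$, we obtain

$$\psi_q'(x)\le\lambda P\{N_x\ge q\}=\lambda\big(\psi_{q-1}(x)-\psi_q(x)\big)\quad\text{a.e.}$$

Here $\psi_q$ is Lipschitz, $\psi_q(0)=0$, and $\psi_0(x)=\lambda x$. A Poisson process satisfies the same relations with equality. Multiplying by $e^{\lambda x}$ and using induction on $q$, we find that $\psi_q$ is at most its Poisson value. Hence $N_x$ is dominated in convex order by a Poisson variable of mean $\lambda x$. Equation (9) and equality of the means give (i).

Next take $s=t-y$ and $r=-q$. Integrate over $0<y<x$, sum over $q\ge1$, and use Lemma 3.2(ii). This gives

$$\tfrac12E[N_x(N_x-1)]\ge\lambda\int_0^x\big(\lambda y-3\sqrt{p(y)}\big)\,dy,$$

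where $p(y)$ is the probability that the first customers to depart after times $0$ and $y$ have the same $Z_1$. Equivalently,

$$\operatorname{Var}N_x\ge\lambda x-6\lambda\int_0^x\sqrt{p(y)}\,dy. \tag{10}$$

For an integer $w\ge1$, put $p_w=P\{Z_1(0)=Z_1(w)\}$. Palm inversion, the Cauchy–Schwarz inequality, and (i) yield

$$\begin{aligned}p(y)&\le P\{N_y<w\}+\lambda E[D_0-D_{-1};\,Z_1(0)=Z_1(w)]\\&\le P\{N_y<w\}+\sqrt{2p_w}.\end{aligned}$$

When $\lambda y\ge2w$, Chebyshev's inequality bounds $P\{N_y<w\}$ by $4/(\lambda y)$. With $x=qu$, (10) becomes

$$\operatorname{Var}N_x\ge q\Big[1-6\big(2w/q+4/\sqrt q+(2p_w)^{1/4}\big)\Big].$$

Suppose that the bracket exceeds $1/2$. Convex order gives $E(N_x-q)^4\le4q^2$, so Hölder's inequality gives $E|N_x-q|\ge\sqrt q/6$. By (9), this is the inequality in (ii).

Finally, let $\ell\downarrow0$ in (3). The departure times converge, and each critical path is eventually constant by uniqueness. Thus $p_w$ converges. Part (i) supplies uniform integrability, so both conclusions pass to the limit. Since $p_w\le\chi_1/w$, the bracket exceeds $1/2$ when $w=\lceil C\chi_1\rceil$ and $q\ge C_0\chi_1$, for suitable absolute constants. $\square$

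Part (i) implies $E(D_n-D_0-nu)^4\le9n^2u^4$. For $t\ge\sqrt{\chi_i}$, use this in (6) with $n=\lceil\chi_i^{1/3}t^{4/3}\rceil$. We obtain $P\{|Q_0|>t\}\le C(\chi_i/t^2)^{2/3}$, and hence

$$E|Q_0|\le C\sqrt{\chi_i}, \tag{11}$$

where $C$ depends only on an upper bound for $u$.

## 4. Variance of the IPA Estimator

We begin with bounds that hold at every stable load.

**Theorem 4.1.** Let $m=K-i+1$. Under (A1), $\sigma_i^2\ge cm^{1/3}$. Under (A1) and (A2), $\sigma_i^2\ge cm^{1/2}$. The constant $c>0$ depends only on $L$ and an upper bound for $u$.

**Proof.** By Lemma 2.1, it suffices to bound $\chi_i$, which we may assume finite. Choose $t$ with $P\{|Q_0|\ge t\}\le1/4$. Since $E|D_n-D_0-nu|\le2nu$, inequality (6) permits $t=C\chi_i$. Under (A2), inequality (11) permits $t=C\sqrt{\chi_i}$.

Let $\phi(x)=\max\{-t,\min\{x,t\}\}$ and $W=\sum_{n=1}^\nu\phi(Q_n)$. Integrating (5) over both thresholds gives

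$$E\operatorname{Var}(W\mid\mathcal F_i)\le4t^2\nu\chi_i .$$

For $v=(j,k)$ with $k\ge i$, the variables $\xi(v)-1$ are orthonormal and independent of $\mathcal F_i$. Integration by parts gives

$$E[\phi(Q_n)(\xi(v)-1)]=L^{-1}E[\xi(v);\ v\in\gamma_n,\ |Q_n|<t]=:a_k(j-n)\ge0 .$$

The event $\{Z_k(0)=j\}$ is increasing in $\xi(j,k)$. Summing over $j$, we see that $\xi(Z_k(0),k)\le1/4$ has probability at most $1/4$. Thus $\sum_ja_k(j)\ge1/(8L)$. Bessel's inequality now gives

$$4t^2\chi_i\ge\liminf_{\nu\to\infty}\frac1\nu\sum_{k=i}^K\sum_j\Big(\sum_{n=1}^\nu a_k(j-n)\Big)^2\ge\frac m{64L^2}.$$

Substitute the two choices of $t$. $\square$

For the exponent $2/3$, we vary the load. Assume (A2), take $i=1$, and let $u$ range over a compact interval $U\subset(b,\infty)$. Constants may now depend on $L,b,U$, but not on $K$ or the individual service distributions.

Couple the loads by writing $A_j=u\Gamma_j$, where $\Gamma$ has standard exponential increments. Use the notation $D_n(u)$, $Z(n;u)$, and $\chi(u)$ for $D_n$, $Z_1(n)$, and $\chi_1$. The mean system time is $T(u)=ED_0(u)$, and

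$$\frac{Ke^{-Lu}}L\le T(u)-\sum_{k=1}^KEX(0,k)\le\frac{Kb^2}{u-b}. \tag{12}$$

For the upper bound, a distribution with increasing hazard rate is dominated in convex order by the exponential distribution with the same mean (Ref. 17). Since (3) is convex in the service times, we may compare with M/M/1 stations. For the lower bound, a customer's wait at a station is at least the positive part of the preceding service time minus the interarrival time there. These two variables are independent, so (1) and Jensen's inequality apply.

By (3) and uniqueness of the critical path, $T$ is convex and continuously differentiable, with $T'(u)=E\Gamma_{Z(0;u)}$. Convexity and (12) give

$$0\le-T'(u)\le4Kb^2/(u-b)^2. \tag{13}$$

Fix $u_*$ and $0<\delta\le1$ such that $u_\pm=u_*\pm2\delta$ belong to $U$. Put

$$z=\lfloor T'(u_*)\rfloor,\qquad\Omega=T'(u_+)-T'(u_-),$$

$$F(u)=D_0(u)-u\Gamma_z,\qquad Y(u)=\Gamma_{Z(0;u)}-\Gamma_z .$$

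Then $F$ is convex with derivative $Y$. We also use

$$\Xi=\sup_j\big(|\Gamma_j-\Gamma_z-(j-z)|-\tfrac12|j-z|\big),$$

whose mean is a finite absolute constant by Chernoff's bound.

**Lemma 4.1.** For $u_-\le u\le u_+$,

$$\chi(u)+\big(E|F(u)-EF(u)|\big)^2\le C(\delta^{-2}+\Omega).$$

**Proof.** Let $R(u)=1+E|Y(u)|$. The definition of $\Xi$ gives $E|Z(0;u)-z|\le CR(u)$. If $Z(n;u)=Z(0;u)$, then one of $|Z(0;u)-z|$ and $|Z(n;u)-n-z|$ is at least $|n|/2$. These two variables have the same law. Summing over $n$ gives $\chi(u)\le CR(u)$.

By (11), $E|F-E[F\mid\Gamma]|\le C\sqrt{R(u)}$. For independent standard exponentials, the Poincaré inequality states that $\operatorname{Var}f\le4E|\nabla f|^2$ (Ref. 18). The derivative of $F$ in an increment of $\Gamma$ is $\pm u$ if that increment lies between $z$ and $Z(0;u)$, and is zero otherwise. Hence $\operatorname{Var}E[F\mid\Gamma]\le CR(u)$, and

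$$E|F(u)-EF(u)|\le C\sqrt{R(u)}. \tag{14}$$

On $[u_-,u_+]$, we have $|EY(u)|\le\Omega+1$. Since $Y$ is nondecreasing,

$$R(u)\le\bar R:=2R(u_*)+\Omega .$$

Moreover, $Y(u_*)$ lies between the two quotients $(F(u_*\pm\delta)-F(u_*))/(\pm\delta)$. Their means have absolute value at most $\Omega+1$, and their mean absolute deviations are at most $C\sqrt{\bar R}/\delta$. Therefore

$$\bar R\le C(\Omega+1)+C\sqrt{\bar R}/\delta ,$$

which gives $\bar R\le C(\delta^{-2}+\Omega)$. $\square$

The next lemma shows that curvature of $T$ makes short stretches of the departure process insensitive to the arrivals. If few paths merged, (11) would make them insensitive to the service times as well. Theorem 3.1(ii) rules this out.

**Lemma 4.2.** For each $\beta\ge1$, there are constants $\Lambda,c>0$ with the following property. Suppose that

$$T'(u_*+\delta)-T'(u_*)\ge M,\qquad T'(u_*)-T'(u_*-\delta)\ge M,$$

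and that $\Omega\le\beta M$ and $M\delta^2\ge\Lambda$. Then $\chi(u_-)\ge c\delta^{-2}$.

**Proof.** Take $\Lambda\ge4$. Lemma 4.1 bounds the mean absolute deviation of $F$ on $[u_-,u_+]$ by $C\sqrt{\beta M}$. By convexity,

$$\delta Y(u_+)\ge F(u_+)-F(u_*+\delta),\qquad\delta Y(u_-)\le F(u_*-\delta)-F(u_-).$$

The right sides have means at least $\delta M$ and at most $-\delta(M-1)$, respectively. By Markov's inequality, outside an event of probability $C\sqrt{\beta/\Lambda}$,

$$Y(u_+)\ge0,\qquad Y(u_-)\le-M/2,\qquad\Xi\le M/8 .$$

These inequalities imply $Z(0;u_+)\ge z$ and $Z(0;u_-)\le z-M/4$. By stationarity, for every integer $1\le q\le M/4$,

$$P\{Z(q;u_-)\le z\le Z(0;u_+)\}\ge1-C\sqrt{\beta/\Lambda}. \tag{15}$$

Put $\Delta_\pm=D_q(u_\pm)-D_0(u_\pm)$. Lengthening all interarrival times at a station lengthens all its interdeparture times. Hence $\Delta_-\le\Delta_+$, and $E(\Delta_+-\Delta_-)=4\delta q$.

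Exchanging the tails of two crossing paths shows that $H(j,q)-H(j,0)$ is nondecreasing in $j\le0$. On the event in (15), it follows from (3) that

$$\Delta_-\le H(z,q)-H(z,0)\le\Delta_+ .$$

The middle term depends only on the service times $X$.

Let $(\Gamma',X')$ be an independent copy of $(\Gamma,X)$. When the event in (15) holds for both $(\Gamma,X)$ and $(\Gamma',X)$, the two values of $\Delta_-$ differ by at most the sum of the two gaps $\Delta_+-\Delta_-$. On the complement, use the Cauchy–Schwarz inequality and Theorem 3.1(i). This gives

$$E|\Delta_-(\Gamma,X)-\Delta_-(\Gamma',X)|\le8\delta q+C(\beta/\Lambda)^{1/4}\sqrt q .$$

By (11),

$$E|\Delta_-(\Gamma',X)-\Delta_-(\Gamma',X')|\le C\sqrt{\chi(u_-)} .$$

The sum of these bounds is at least $E|\Delta_--qu_-|$. If also $q\ge C_0\chi(u_-)$, Theorem 3.1(ii) yields

$$u_-\sqrt q/6\le8\delta q+C(\beta/\Lambda)^{1/4}\sqrt q+C\sqrt{\chi(u_-)}. \tag{16}$$

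Take $q=\lceil C_1\chi(u_-)\rceil$. Choose $\Lambda$ and $C_1\ge C_0$ so large that the last two terms of (16) total at most $u_-\sqrt q/12$. If $q\le M/4$, then (16) gives $q\ge c\delta^{-2}$. Otherwise, $q>M/4\ge\delta^{-2}$. Either case proves the claim. $\square$

It remains to find a load with enough curvature. This leads to the main result.

**Theorem 4.2.** Fix $L$, $b$, and $u_0>b$. There are $u_1>u_0$ and $c,C>0$, depending only on these numbers, such that the following holds. For every $K$ and every line satisfying (A1) and (A2) with mean service times at most $b$,

$$\sup_{u_0\le u\le u_1}\sigma_1^2(u)\ge cK^{2/3}.$$

Moreover,

$$\sup_{u_0\le u\le u_1}\chi_1(u)\ge cK^{2/3},\qquad\int_{u_0}^{u_1}\chi_1(u)\,du\le CK^{2/3}.$$

**Proof.** By (12), $T$ decreases by at least a constant times $K$ between $u_0+1$ and a sufficiently large fixed point. Convexity gives $-T'(u_0+1)\ge2\kappa K$ for a constant $\kappa>0$. Using (13), choose $u_1$ with $-T'(u_1-2)\le\kappa K$, and put $U=[u_0,u_1]$. Then $T'$ increases by at least $\kappa K$ on $[u_0+1,u_1-2]$, and by at most $C_2K$ on $U$.

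Cover $[u_0+1,u_1-2]$ by consecutive cells of length $\delta\le1/3$. Let $d_r$ be the increase of $T'$ on cell $r$. Let $\tilde d_r$ be its increase on that cell enlarged by $2\delta$ on each side, so that $\sum_r\tilde d_r\le5C_2K$.

The cells with $d_r<\kappa K\delta/(3|U|)$ contribute at most $\kappa K/3$ to $\sum_rd_r$. So do the cells with $d_r<\kappa\tilde d_r/(15C_2)$. Some cell therefore belongs to neither class.

Choose $u_*$ in that cell so as to divide its increase equally, and put $M=d_r/2$. The hypotheses of Lemma 4.2 hold with $\beta=30C_2/\kappa$, provided that

$$\kappa K\delta^3/(6|U|)\ge\Lambda .$$

Take $\delta$ to be a sufficiently large constant times $K^{-1/3}$. Then $\chi(u_-)\ge cK^{2/3}$ for all large $K$. For the remaining $K$, use $\chi\ge1$. Lemma 2.1 gives the variance bound.

For the integral, enlarge $U$ slightly and apply Lemma 4.1 with $\delta$ a small constant times $K^{-1/3}$:

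$$\chi(u)\le C\big[\delta^{-2}+T'(u+2\delta)-T'(u-2\delta)\big].$$

By (13), the integral of the right side is at most $C(\delta^{-2}+K\delta)$. $\square$

Lemma 4.2 also gives the bound $cK^{2/3}$ at any prescribed load, provided that $T''/K$ is bounded above and away from zero on a fixed neighborhood of it. Theorem 4.2 needs no such hypothesis.

The derivative being estimated does not grow with $K$. Let $\bar T(\theta)$ be the mean system time when the first station's service times are multiplied by $\theta$. Convex comparison with an exponential first station, followed by Burke's theorem for that station, gives

$$0\le\bar T(\theta)-\bar T(0)\le\theta b/(1-\lambda\theta b),\qquad\lambda\theta b<1 .$$

By convexity, $EG_1(0)=\bar T'(1)$ is bounded uniformly in $K$ and $u\in U$.

## 5. Tandem Optimization Problem

We return to the algorithm of Ref. 1, assuming (A1) and (A2). Let $\theta$ multiply the service times at station $i$. It ranges over a compact interval $\Theta\subset(0,\infty)$ on which the line is stable. Let $V$ be convex and continuously differentiable. Suppose that $J=\bar T+V$ has an interior minimizer, normalized to be $\theta_*=1$.

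A cycle begins when a customer finds the line empty. With $\eta$ customers in the cycle and system times $T_n$, the estimator of Ref. 1 is

$$\tilde g(\theta)=\sum_{n=1}^\eta\frac{dT_n}{d\theta}+\eta V'(\theta),\qquad g(\theta)=E\tilde g(\theta)=J'(\theta)E\eta(\theta).$$

Run $\theta_{r+1}=\Pi_\Theta(\theta_r-r^{-2/3}\tilde g_r)$, with one cycle per step. Following Polyak and Juditsky (Ref. 19), let $\bar\theta_R$ be the average of the first $R$ iterates. Let $n_R$ be the number of customers used.

**Corollary 5.1.** Suppose also that $g(\theta)=\alpha(\theta-1)+O((\theta-1)^2)$ with $\alpha>0$. Then, for fixed $K$ and $R\to\infty$,

$$\sqrt{n_R}\,J'(\bar\theta_R)\Rightarrow\mathcal N(0,\sigma_i^2).$$

In particular, the limiting variance is at least $c(K-i+1)^{1/2}$. It is at least $cK^{2/3}$ if $i=1$ and the line at $\theta_*$ operates at a load supplied by Theorem 4.2.

**Proof.** At the largest $\theta$, a block of $r$ customers satisfies

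$$T_{n+r}\le\big(T_n-(A_{n+r}-A_n)\big)^++H(n+1,n+r).$$

The last term has an exponential moment, and its mean is below $ru$ for large $r$. This gives geometric drift toward bounded system times. From there, the next arrival finds the line empty with probability bounded below. Thus $\eta$ has a geometric tail, uniformly on $\Theta$ by monotonicity.

All moments of $\tilde g$ are consequently bounded on $\Theta$. Its first two moments and $E\eta$ are continuous, because ties have probability zero. Since $V'(1)=-EG_i(0)$, the regenerative variance formula gives $\operatorname{Var}\tilde g(1)=\sigma_i^2E\eta(1)$.

Convexity and the hypothesis give $(\theta-1)g(\theta)\ge c(\theta-1)^2$ on $\Theta$. The usual squared-error recursion then yields $\theta_r\to1$ w.p.1 and $E(\theta_r-1)^2=O(r^{-2/3})$. Also, $r^{-2/3}\tilde g_r\to0$ w.p.1, so the projection is eventually inactive. From then on,

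$$\alpha(\theta_r-1)=r^{2/3}(\theta_r-\theta_{r+1})-\big(\tilde g_r-g(\theta_r)\big)+O((\theta_r-1)^2).$$

Sum over $r\le R$. The first term, after summation by parts, and the last term each contribute $O_P(R^{1/3})$. The martingale central limit theorem gives

$$\sqrt R\,\alpha(\bar\theta_R-1)\Rightarrow\mathcal N(0,\sigma_i^2E\eta(1)).$$

The result follows from $n_R/R\to E\eta(1)$ and $J'=g/E\eta$. $\square$

## 6. Conclusions

Strong consistency of IPA does not make single-run optimization equally accurate in systems of every size. For all the tandem lines considered here, merging critical paths force the variance to grow as a power of the number of downstream stations. With bounded nondecreasing hazard rates, the worst-load exponent at the first station is at least $2/3$, without any product-form assumption.

Three limitations remain. The load in Theorem 4.2 may depend on $K$ and on the service distributions. At an arbitrary load or an interior station, the exponent proved under the hazard rate condition is $1/2$. Finally, the upper bound in Theorem 4.2 concerns the load average of $\chi_1$; no matching upper bound is proved for the variance itself.

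## References

1. FU, M.C., *Convergence of a Stochastic Approximation Algorithm for the GI/G/1 Queue Using Infinitesimal Perturbation Analysis,* Journal of Optimization Theory and Applications, Vol. 65, pp. 149–160, 1990.
2. CHONG, E.K.P. and RAMADGE, P.J., *Optimization of Queues Using an Infinitesimal Perturbation Analysis-Based Stochastic Algorithm with General Update Times,* SIAM Journal on Control and Optimization, Vol. 31, 1993.
3. L'ECUYER, P. and GLYNN, P.W., *Stochastic Optimization by Simulation: Convergence Proofs for the GI/G/1 Queue in Steady-State,* Management Science, Vol. 40, pp. 1562–1578, 1994.
4. LI, X., LIANG, J., CHEN, X., and ZHANG, Z., *Convergence and Inference of Stream SGD, with Applications to Queueing Systems and Inventory Control,* arXiv:2309.09545.
5. CHE, E., DONG, J., and TONG, X.T., *Stochastic Gradient Descent with Adaptive Data,* arXiv:2410.01195.
6. WARDI, Y. and HU, J.Q., *Strong Consistency of Infinitesimal Perturbation Analysis for Tandem Queueing Networks,* Discrete Event Dynamic Systems, Vol. 1, 1991.
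7. GLYNN, P.W. and WHITT, W., *Departures from Many Queues in Series,* Annals of Applied Probability, Vol. 1, 1991.
8. BALÁZS, M., CATOR, E., and SEPPÄLÄINEN, T., *Cube Root Fluctuations for the Corner Growth Model Associated to the Exclusion Process,* Electronic Journal of Probability, Vol. 11, 2006.
9. BASU, R., SARKAR, S., and SLY, A., *Coalescence of Geodesics in Exactly Solvable Models of Last Passage Percolation,* arXiv:1704.05219.
10. SEPPÄLÄINEN, T. and SHEN, X., *Coalescence Estimates for the Corner Growth Model with Exponential Weights,* arXiv:1911.03792.
11. DEMBIN, B., ELBOIM, D., and PELED, R., *Coalescence of Geodesics and the BKS Midpoint Problem in Planar First-Passage Percolation,* arXiv:2204.02332.
12. BALÁZS, M., BUSANI, O., and SEPPÄLÄINEN, T., *Local Stationarity in Exponential Last-Passage Percolation,* Probability Theory and Related Fields, Vol. 180, 2021.
13. NEWMAN, C.M. and PIZA, M.S.T., *Divergence of Shape Fluctuations in Two Dimensions,* Annals of Probability, Vol. 23, 1995.
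14. GU, Y., QUASTEL, J., and XIAN, T., *Height Function Covariance and Point-to-Line Coalescence in the Directed Landscape,* arXiv:2611.33444.
15. ARRATIA, R., GARIBALDI, S., and HALES, A.W., *The van den Berg–Kesten–Reimer Operator and Inequality for Infinite Spaces,* Bernoulli, Vol. 24, 2018.
16. LAST, G. and PENROSE, M., *Lectures on the Poisson Process,* Cambridge University Press, 2018.
17. MÜLLER, A. and STOYAN, D., *Comparison Methods for Stochastic Models and Risks,* Wiley, 2002.
18. BOBKOV, S. and LEDOUX, M., *Poincaré's Inequalities and Talagrand's Concentration Phenomenon for the Exponential Distribution,* Probability Theory and Related Fields, Vol. 107, 1997.
19. POLYAK, B.T. and JUDITSKY, A.B., *Acceleration of Stochastic Approximation by Averaging,* SIAM Journal on Control and Optimization, Vol. 30, 1992.
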